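\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\renyi}{\mathcal{R}}
\newcommand{\ent}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diver}{\operatorname{div}}

\begin{document}

\title{The monotonicity of convolution integrals\\ along generalized entropy flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stam's proof of the entropy power inequality rests on a quantity which is monotone along the heat flow. We find counterparts of this quantity for the nonlinear flows generated by R\'enyi and Sharma-Mittal entropies of order $p>1$. In the limit $p=\infty$ the flow is Hele-Shaw growth. We prove that, once the volume is normalized, every Brascamp-Lieb-Luttinger integral is nondecreasing along it, in every dimension and without convexity or smoothness assumptions. Applied to level sets of densities, this flow preserves the R\'enyi entropies of independent summands and never raises those of their sum. It also makes the isoperimetric, Brunn-Minkowski, Faber-Krahn and Saint-Venant ratios of bounded open sets monotone. For finite $p>1$ we construct nonlinear convolution integrals which are nondecreasing along the porous medium equation and are maximized by Barenblatt profiles. This part requires a complete monotonicity condition, which holds for sums of any number of vectors.
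\end{abstract}

\begin{IEEEkeywords}
entropy power, R\'enyi entropy, porous medium equation, Hele-Shaw flow, Brascamp-Lieb-Luttinger inequality
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{hree} classical facts describe the entropy power $\N(X)=\exp(2\ent(X)/d)$ of a random vector in $\R^d$ with Shannon entropy $\ent(X)$. The first is superadditivity on independent vectors, known as the entropy power inequality (EPI). The second is concavity along the heat flow \cite{Cos85}. The third goes back to Stam and Blachman \cite{Sta59,Bla65}: if the densities of independent vectors $X_t$, $Y_t$ solve the heat equation and $\alpha_1^2+\alpha_2^2=1$, then
\begin{equation}\label{eq:stam}
\ent(\alpha_1X_t+\alpha_2Y_t)-\alpha_1^2\ent(X_t)-\alpha_2^2\ent(Y_t)
\end{equation}
is nonincreasing in $t$. This last fact explains why the flow has anything to do with sums, and it proves the EPI. It was later extended to the sharp Young and Brascamp-Lieb inequalities \cite{CLL04,BCCT08,BeBe09,Tos14}.

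The first two facts have versions for the R\'enyi entropy and the Sharma-Mittal entropy power,
\begin{equation*}
\renyi_p(X)=\frac1{1-p}\log\int_{\R^d}u^p\dd x\,,\qquad
\N_{p,q}(X)=\exp\big(\sigma_q\renyi_p(X)\big)\,,\qquad \sigma_q=\frac2d+q-1\,,
\end{equation*}
where $u$ is the density of $X$. Let $p>1$ and $\sigma_q>0$. Entropy power inequalities were obtained by Bobkov and Chistyakov \cite{BoCh15} and by Bobkov and Marsiglietti \cite{BoMa17}. Savar\'e and Toscani \cite{SaTo14} proved that $\N_{p,p}$ is concave along the porous medium equation
\begin{equation}\label{eq:pme}
\partial_tu=\Delta u^p\,.
\end{equation}
Bukal \cite{Buk22} extended this to $\N_{p,q}$ along the Wasserstein gradient flow of the Sharma-Mittal entropy, which is \eqref{eq:pme} run with another clock. He presented the EPI and the concavity as two properties of the same functional. The third fact, which should connect them, is absent from this picture, because \eqref{eq:pme} does not commute with convolution. The closest result we know is that of Ishige, Liu and Salani \cite{ILS24}, who derive the Borell-Brascamp-Lieb inequality from a comparison principle for sup-convolutions under fast diffusion.

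Our aim is to supply the third fact. Throughout, $b_1,\dots,b_m$ are nonzero vectors which span $\R^k$. For $y\in(\R^d)^k$ we write $b_jy=\sum_ib_{ji}y_i\in\R^d$, and we set
\begin{equation*}
\Phi(f_1,\dots,f_m)=\int_{(\R^d)^k}\prod_{j=1}^mf_j(b_jy)\dd y\,.
\end{equation*}
Weighted sums of independent vectors correspond to the choice
\begin{equation}\label{eq:sumdata}
m=k+1\,,\qquad b_j=e_j\ \ (j\le k)\,,\qquad b_m=(\alpha_1,\dots,\alpha_k)\ne0\,.
\end{equation}

We begin with the order $p=\infty$, where the result is strongest.

\begin{definition}\label{def:flow}
Let $A\subset\R^d$ be bounded and open, and let $t>0$. Let $w_{A,t}\in C^1\cap H^2(\R^d)$ be the compactly supported solution of the obstacle problem
\begin{equation}\label{eq:obst}
\Delta w=\one_{\{w>0\}}-e^t\one_A\,,\qquad w\ge0\,.
\end{equation}
We put $A_0=A$, $A_t=\{w_{A,t}>0\}$ and $\Sigma_tA=e^{-t/d}A_t$.
\end{definition}

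\noindent The existence of $w_{A,t}$ is classical \cite{Fri82,GuSa94}. As $p\to\infty$, the solution of \eqref{eq:pme} with datum $e^t\one_A$ converges at every positive time to $\one_{A_t}$ \cite{BBH89}. In this sense $(A_t)$ is the entropy flow of order $\infty$. It is the weak solution of the Hele-Shaw problem with normal velocity $|\nabla\psi_{A_t}|$. Here $\psi_A\in H_0^1(A)$ is the torsion function, which solves $-\Delta\psi_A=1$ in $A$ and is extended by zero.

The maps $\Sigma_t$ form a semigroup which preserves volume and inclusion, and they extend to all sets of finite measure (Proposition \ref{prop:flow}). If $f\ge0$ and $|\{f>c\}|<\infty$ for all $c>0$, we define $\Sigma_tf$ by $\{\Sigma_tf>c\}=\Sigma_t\{f>c\}$. Then $\Sigma_tf$ is equimeasurable with $f$. If $f$ is integrable, then $\Sigma_tf$ converges in $L^1$ to the symmetric decreasing rearrangement of $f$ as $t\to\infty$.

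\begin{theorem}\label{tm:infty}
Let $f_1,\dots,f_m\ge0$ be measurable functions on $\R^d$ with $|\{f_j>c\}|<\infty$ for all $c>0$. Then
\begin{equation*}
t\mapsto\Phi(\Sigma_tf_1,\dots,\Sigma_tf_m)\in[0,\infty]
\end{equation*}
is nondecreasing on $[0,\infty)$.
\end{theorem}

\begin{corollary}\label{cor:epi}
Let $f_1,\dots,f_k$ be probability densities, and let $X_1^t,\dots,X_k^t$ be independent with densities $\Sigma_tf_j$. For every $r>0$, $r\neq1$, each $\renyi_r(X_j^t)$ is constant and $\renyi_r(X_1^t+\dots+X_k^t)$ is nonincreasing in $t$. In particular, for $r>1$ and $\sigma_q>0$ the EPI deficit
\begin{equation*}
\N_{r,q}(X_1^t+\dots+X_k^t)-\sum_{j=1}^k\N_{r,q}(X_j^t)
\end{equation*}
is nonincreasing.
\end{corollary}

Let $\mu(A)$ be the first Dirichlet eigenvalue of $A$, and let $T(A)=\int\psi_A\dd x$ be its torsional rigidity.

\begin{corollary}\label{cor:geo}
Let $A,A'\subset\R^d$ be nonempty, bounded and open.
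\begin{itemize}
\item[(i)] The volume $|\Sigma_tA+\Sigma_tA'|$, the perimeter of $\Sigma_tA$ and the eigenvalue $\mu(\Sigma_tA)$ are nonincreasing in $t$, and $T(\Sigma_tA)$ is nondecreasing.
\item[(ii)] If $d\ge2$, then $A$ can be joined to a ball by a $\gamma$-continuous path of quasi-open sets of volume $|A|$, along which $\mu$ is nonincreasing and $T$ is nondecreasing.
\end{itemize}
\end{corollary}

\noindent Here $\gamma$-continuity means that the torsion functions vary continuously in $L^1$. The sets of the path stay in a fixed ball, so $\mu$ and $T$ are continuous along it.

For finite $p$ the product in $\Phi$ has to be replaced by a nonlinear kernel. Put
\begin{equation*}
a=\frac1{p-1}\,,\qquad D(\lambda)=\det\Big(\sum_{j=1}^m\lambda_jb_jb_j^{T}\Big)\,,\quad\lambda\in(0,\infty)^m\,.
\end{equation*}

\begin{definition}
An order $p\in(1,\infty)$ is \emph{admissible} for $b_1,\dots,b_m$ if $D^{-a-1}$ is completely monotone, i.e.\ if it is the Laplace transform of a positive measure on $[0,\infty)^m$.
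\end{definition}

\noindent For sums \eqref{eq:sumdata}, every $p>1$ is admissible. For arbitrary $b_j$, it suffices that $2p/(p-1)$ is an integer or exceeds $k-1$ (Proposition \ref{prop:adm}).

\begin{theorem}\label{tm:finite}
Let $p\in(1,\infty)$ be admissible. There is a unique continuous function $K_p\ge0$ on $[0,\infty)^m$ such that
\begin{equation}\label{eq:Kp}
\int_{[0,\infty)^m}e^{-\lambda\cdot s}K_p(s)\dd s=\frac{D(\lambda)^{-a}}{\lambda_1\cdots\lambda_m}\,.
\end{equation}
On nonnegative integrable functions, the functional
\begin{equation*}
\Phi_p(u_1,\dots,u_m)=\int_{(\R^d)^k}K_p\big(u_1^{p-1}(b_1y),\dots,u_m^{p-1}(b_my)\big)\dd y
\end{equation*}
is finite and invariant under a common mass preserving dilation. It is nondecreasing in time when all $u_j$ solve \eqref{eq:pme}. Moreover,
\begin{equation}\label{eq:sharp}
\Phi_p(u_1,\dots,u_m)\le\Phi_p(U_1,\dots,U_m)\,,
\end{equation}
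where $U_j=(C_j-|x|^2)_+^{a}$ is the Barenblatt profile with the mass of $u_j$.
\end{theorem}

To express this through entropies we use Kingman's sum \cite{Kin63} with parameter $\beta\ge1/2$,
\begin{equation*}
s\oplus s'=s+s'+2\xi\sqrt{ss'}\,,\qquad s,s'\ge0\,.
\end{equation*}
The variable $\xi$ is drawn independently for each operation. It has density proportional to $(1-\xi^2)^{\beta-3/2}$ on $(-1,1)$ if $\beta>1/2$, and it is a uniform random sign if $\beta=1/2$.

\begin{corollary}\label{cor:stam}
Let $1<p\le3$, $\beta=a$ and $\alpha\in\R^k\setminus\{0\}$. Let $u_1,\dots,u_k$ be probability densities solving \eqref{eq:pme}. For each $t$, let the pairs $(X_j,V_j)$ be independent and uniform on $\{(x,v):0<v<u_j(t,x)\}$, and set
\begin{equation*}
Y_t=\Big(\alpha_1X_1+\dots+\alpha_kX_k\,,\ \big(\alpha_1^2V_1^{p-1}\oplus\dots\oplus\alpha_k^2V_k^{p-1}\big)^{a}\Big)\in\R^{d+1}\,.
\end{equation*}
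For every $r>0$, $r\ne1$, the entropy $\renyi_r(Y_t)$ is nonincreasing in $t$. It is bounded below by its value when all $u_j$ equal the Barenblatt profile of unit mass.
\end{corollary}

Some comments will place these statements among known ones.

First, comparing $t=0$ with $t=\infty$ in Theorem \ref{tm:infty} gives the inequality of Rogers and of Brascamp, Lieb and Luttinger \cite{Rog57,BLL74}. In Corollary \ref{cor:epi} it gives the theorem of Wang and Madiman \cite{WaMa14}. For $d=1$, $\Sigma_t$ is the sliding of intervals used in \cite{Rog57,BLL74} and developed by Brock \cite{Bro95}. In higher dimensions, monotone paths to the ball are usually assembled from infinitely many one-dimensional symmetrizations, see e.g.\ \cite{Sol11}. What is new is that a single autonomous, rotation invariant evolution has this property, and that it is the entropy flow.

Second, Costa and Cover \cite{CoCo84} proposed the concavity of $t\mapsto|A+tB_1|^{1/d}$, where $B_R=\{|x|<R\}$, as the geometric analogue of Costa's theorem. It amounts to the decay of the isoperimetric ratio along parallel sets, and it fails for general sets \cite{FrMa14}. By Corollary \ref{cor:geo}(i), that decay holds for all bounded open sets once parallel growth is replaced by the entropy flow. A path as in Corollary \ref{cor:geo}(ii) was constructed for polyhedral sets by Buttazzo and Pratelli \cite{BuPr20}, and the general question was left open in \cite{But22}. We answer it in the class of quasi-open sets, and we do not claim that all intermediate sets are open.

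Third, if $p=1+2/n$ with $n\in\mathbb N$, then $\pi^{nk/2}K_p(s)$ is the volume of $\{z\in(\R^n)^k:|b_jz|^2\le s_j\text{ for all }j\}$. For these orders \eqref{eq:sharp} is the inequality of \cite{BLL74} for solids of revolution in $\R^{d+n}$. For the other orders it appears to be new. When $|\alpha|=1$ and $p\to1$, the Shannon entropy of $Y_t$ formally reduces, up to a constant, to \eqref{eq:stam}. We mention this limit only as motivation.

Section \ref{sec:aux} collects the properties of $\Sigma_t$ and proves one pointwise identity which covers both finite and infinite order. The theorems are proved in Section \ref{sec:proof} and the corollaries in Section \ref{sec:cor}.

\section{Generalized entropy flows and respective kernels}\label{sec:aux}

The following properties of the Hele-Shaw flow are essentially known, cf.\ \cite{GuSa94}. We prove them in the form needed below.

\begin{proposition}\label{prop:flow}
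Let $A\subset B_R$ and $A'$ be bounded open sets, and let $t,h\ge0$.
\begin{itemize}
\item[(i)] We have $A\subset A_t$, $|A_t|=e^t|A|$ and $(A_t)_h=A_{t+h}$. The map $A\mapsto A_t$ preserves inclusion and commutes with rigid motions and dilations. Moreover, $\Sigma_tB_R=B_R$.
\item[(ii)] $|\Sigma_tA\setminus\Sigma_tA'|\le|A\setminus A'|$.
\item[(iii)] If $|A|=|B_\rho|$, then $B_{\rho-\varepsilon}\subset\Sigma_tA\subset B_{\rho+\varepsilon}$ with $\varepsilon=2Re^{-t/d}$.
\item[(iv)] The function $H_t=2d\,\psi_{\Sigma_tA}+|x|^2$ is harmonic in $\Sigma_tA$. For every smooth $\phi$ the map $t\mapsto\int_{\Sigma_tA}\phi\dd x$ is locally Lipschitz, and for a.e.\ $t$
\begin{equation}\label{eq:weak}
\frac{\mathrm d}{\mathrm dt}\int_{\Sigma_tA}\phi\dd x=-\frac1{2d}\int_{\Sigma_tA}\nabla\phi\cdot\nabla H_t\dd x\,.
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
We may assume $t,h>0$.

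(i) If $e^t\one_A\le e^{t'}\one_{A'}$, the corresponding solutions of \eqref{eq:obst} satisfy $\Delta(w-w')\ge0$ on $\{w>w'\}$. Testing with $(w-w')_+$ gives $w\le w'$. This yields uniqueness, monotonicity and the invariances. In $A$ we have $\Delta w\le1-e^t<0$, so $w>0$ there. Integrating \eqref{eq:obst} gives the volume. By uniqueness,
\begin{equation}\label{eq:semi}
w_{A,t+h}=e^hw_{A,t}+w_{A_t,h}\,,
\end{equation}
so $(A_t)_h=A_{t+h}$. For $A=B_R$ the solution is the difference of the Newtonian potentials of $e^t\one_{B_R}$ and of the indicator of $e^{t/d}B_R$.

(ii) By (i), $|A_t\setminus A'_t|\le|(A\cup A')_t|-|A'_t|=e^t|A\setminus A'|$.

(iii) We use Aleksandrov reflection. Let $x\in A_t$ and $|x'|\le|x|-2R$. The half-space of points closer to $x$ than to $x'$ does not meet $A$. In this half-space, the test used in (i) shows that $w$ is at most its mirror image. Hence $w(x')\ge w(x)>0$. With $L=\sup_{A_t}|x|$ we obtain $B_{L-2R}\subset A_t\subset B_L$, and a comparison of volumes proves the claim.

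(iv) We have $-\Delta w_{A,h}=e^h-1$ in $A$. Also $w_{A,h}\in H_0^1(A_h)$ and $-\Delta w_{A,h}\le e^h-1$ in $A_h$. The maximum principle gives
\begin{equation*}
(e^h-1)\psi_A\le w_{A,h}\le(e^h-1)\psi_{A_h}\,.
\end{equation*}
Apply this to $A_t$ and use \eqref{eq:semi}. The increment of $e^{-t}w_{A,t}$ on $[t,t+h]$ then lies between $(e^{-t}-e^{-t-h})\psi_{A_t}$ and $(e^{-t}-e^{-t-h})\psi_{A_{t+h}}$. Since $\psi_{A_t}$ is monotone in $t$, it follows that $e^{-t}w_{A,t}=\int_0^te^{-\tau}\psi_{A_\tau}\dd\tau$. Taking the Laplacian,
\begin{equation*}
e^{-t}\one_{A_t}=\one_A+\int_0^te^{-\tau}\Delta\psi_{A_\tau}\dd\tau
\end{equation*}
in the sense of distributions. After the dilation by $e^{-t/d}$ this is \eqref{eq:weak}.
\end{proof}

\noindent Bounded open sets are dense, for the measure of the symmetric difference, among sets of finite measure. By (ii), $\Sigma_t$ extends to the latter, modulo null sets. The convergence to the rearrangement follows from (ii) and (iii).

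We now construct the kernels. Fix $a\ge0$, where $a=0$ stands for $p=\infty$, and fix a symmetric positive semidefinite $m\times m$ matrix $Q$. For a function $\varphi(\zeta)=\sum_\gamma c_\gamma\zeta^\gamma$ holomorphic near $0\in\mathbb C^m$, define
\begin{equation*}
\langle\varphi\rangle(s)=\sum_{\gamma\in\mathbb N_0^m}c_\gamma\prod_{j=1}^m\frac{s_j^{a+\gamma_j}}{\Gamma(a+1+\gamma_j)}\,,\qquad s\in(0,\infty)^m\,.
\end{equation*}
This is $\prod_js_j^a$ times an entire function. For large $\lambda_j$ its Laplace transform is $\varphi(1/\lambda_1,\dots,1/\lambda_m)\prod_j\lambda_j^{-a-1}$. Let $I_j$ denote integration from $0$ in the variable $s_j$, and let $I_J=\prod_{j\in J}I_j$. Term by term,
\begin{equation}\label{eq:rules}
\langle\zeta_j\varphi\rangle=I_j\langle\varphi\rangle\,,\qquad
s_j\partial_j\langle\varphi\rangle=\langle a\varphi+\zeta_j\partial_j\varphi\rangle\,.
\end{equation}
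With $Z=\operatorname{diag}(\zeta)$ and $\chi=\det(\Id+ZQ)$, we introduce two scalar and two matrix functions,
\begin{equation*}
F=\langle\chi^{-a}\rangle\,,\qquad g=\langle\chi^{-a-1}\rangle\,,\qquad
G=\langle\chi^{-a}(\Id+ZQ)^{-1}\rangle\,,\qquad W=QG\,.
\end{equation*}
For large $\lambda_j$, the Laplace transform of $g$ is $\det(\Lambda+Q)^{-a-1}$, where $\Lambda=\operatorname{diag}(\lambda)$. Raising the exponent of a determinant by one and expanding in principal minors is an idea that we borrow from Royen's proof of the Gaussian correlation inequality \cite{Roy14}.

\begin{proposition}\label{prop:kernel}
For all $l,j$,
\begin{equation}\label{eq:GF}
G_{lj}=\delta_{lj}F-I_lW_{lj}\,,\qquad s_j\partial_jF=aG_{jj}\,.
\end{equation}
If $g\ge0$, then $0\le G_{jj}\le F$, and $W(s)$ is symmetric and positive semidefinite for every $s$.
\end{proposition}

\begin{proof}
We have $(\Id+ZQ)^{-1}=\Id-ZQ(\Id+ZQ)^{-1}$ and $\zeta_j\partial_j\log\chi=1-[(\Id+ZQ)^{-1}]_{jj}$. Together with \eqref{eq:rules} these give \eqref{eq:GF}.

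Let $Q_J$ be the principal submatrix indexed by $J\subset\{1,\dots,m\}$, and let $\zeta^J=\prod_{j\in J}\zeta_j$. Then $\chi=\sum_J\zeta^J\det Q_J$. By Cramer's rule, $\chi\,[(\Id+ZQ)^{-1}]_{jj}$ is the same sum restricted to $J\not\ni j$. Therefore
\begin{equation}\label{eq:minors}
F=\sum_J(\det Q_J)\,I_Jg\,,\qquad G_{jj}=\sum_{J\not\ni j}(\det Q_J)\,I_Jg\,,
\end{equation}
which proves the bounds on $G_{jj}$.

We claim that $\chi\,Q(\Id+ZQ)^{-1}=\sum_J\zeta^JM_J$ with symmetric positive semidefinite matrices $M_J$. The left side is polynomial in $\zeta$ and $Q$, so we may assume that $Q$ is invertible. Then $Q(\Id+ZQ)^{-1}=(Q^{-1}+Z)^{-1}$ is symmetric, and for $c\in\R^m$
\begin{align*}
\chi\,c^T(Q^{-1}+Z)^{-1}c&=\det Q\,\big[\det(Q^{-1}+cc^T+Z)-\det(Q^{-1}+Z)\big]\\
&=\det Q\sum_J\zeta^J\big[\det(Q^{-1}+cc^T)_{J^c}-\det(Q^{-1})_{J^c}\big]\,.
\end{align*}
Each bracket in the last sum is nonnegative, which proves the claim. Hence $W=\sum_J(I_Jg)M_J$ is positive semidefinite.
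\end{proof}

For $x\in(\R^d)^m$ put $E(x)=\exp(-\sum_{l,j}Q_{lj}\,x_l\cdot x_j)$. The next identity takes the place of the Blachman-Stam inequality.

\begin{proposition}\label{prop:id}
Let $P_1,\dots,P_m$ be smooth positive functions on open subsets of $\R^d$, and let $H_j=P_j(x_j)+|x_j|^2$. Evaluate $F$, $G$, $W$ at $(P_1(x_1),\dots,P_m(x_m))$, and set $\Xi_l=\sum_jG_{lj}\nabla H_j$. Then
\begin{equation}\label{eq:id}
E\sum_j\big(G_{jj}\Delta H_j+\partial_jF\,\nabla P_j\cdot\nabla H_j\big)
=\sum_l\diver_{x_l}(E\,\Xi_l)+E\sum_{l,j}W_{lj}\nabla H_l\cdot\nabla H_j\,.
\end{equation}
\end{proposition}

\begin{proof}
Since $\nabla_{x_l}E=-2E\sum_iQ_{li}x_i$ and $QG=W$,
\begin{equation*}
\frac1E\sum_l\diver_{x_l}(E\,\Xi_l)=\sum_jG_{jj}\Delta H_j+\sum_{l,j}\partial_lG_{lj}\,\nabla P_l\cdot\nabla H_j-2\sum_{l,j}W_{lj}\,x_l\cdot\nabla H_j\,.
\end{equation*}
By \eqref{eq:GF}, $\partial_lG_{lj}=\delta_{lj}\partial_jF-W_{lj}$. It remains to use $\nabla P_l+2x_l=\nabla H_l$.
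\end{proof}

\noindent If $Q=cc^T$ has rank one, then $W=gQ$, and the last term of \eqref{eq:id} is the square $Eg\,|\sum_jc_j\nabla H_j|^2$.

Finally we record when an order is admissible. Both cases are known. The first goes back to Szeg\H{o} \cite{Sze33}, and both are treated by Scott and Sokal \cite{ScSo14}.

\begin{proposition}\label{prop:adm}
The function $D^{-\beta}$ is completely monotone if the $b_j$ are given by \eqref{eq:sumdata} and $\beta\ge1/2$. For arbitrary $b_j$ it is completely monotone if $2\beta\in\mathbb N$ or $2\beta>k-1$.
\end{proposition}

\begin{proof}
For \eqref{eq:sumdata} we have $D=\lambda_1\cdots\lambda_k(1+\lambda_m\sum_{j\le k}\alpha_j^2/\lambda_j)$. Kingman's sum of independent gamma variables of shape $\beta$ is again gamma of shape $\beta$, and the scales add \cite{Kin63}. Therefore
\begin{equation}\label{eq:king}
D(\lambda)^{-\beta}=\frac1{\Gamma(\beta)^k}\int_{(0,\infty)^k}\mathbb E\exp\Big(-\sum_{j\le k}\lambda_js_j-\lambda_m\big(\alpha_1^2s_1\oplus\dots\oplus\alpha_k^2s_k\big)\Big)\prod_{j\le k}s_j^{\beta-1}\dd s\,.
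\end{equation}
In the second case, $M\mapsto(\det M)^{-\beta}$ is the Laplace transform of a positive (Wishart) measure on positive semidefinite $k\times k$ matrices $S$. We push it forward by $S\mapsto(b_j^TSb_j)_j$.
\end{proof}

\begin{remark}
For the ordinary convolution, $k=2$ and $\alpha=(1,1)$, the kernel is explicit. The polynomial $D$ is symmetric, and the right side of \eqref{eq:Kp} equals $D^{-a-1}\sum_j\lambda_j^{-1}$. Formula \eqref{eq:king} with $\beta=a+1$ gives
\begin{equation*}
K_p(s)=\frac1{\Gamma(a+1)^2}\sum_{\mathrm{cyclic}}(s_1s_2)^a\,\Theta\Big(\frac{s_3-s_1-s_2}{2\sqrt{s_1s_2}}\Big)\,,
\end{equation*}
where $\Theta$ is the distribution function of the density proportional to $(1-\xi^2)^{a-1/2}$ on $(-1,1)$.
\end{remark}

\section{Proofs of Theorems \ref{tm:infty} and \ref{tm:finite}}\label{sec:proof}

In both proofs we first treat integrals over $(\R^d)^m$ with the weight $E$, and then let $E$ concentrate on a subspace. Let $\mathsf b$ be the $m\times k$ matrix with rows $b_j$. A linear change of $y$ multiplies $D$, $\Phi$ and $\Phi_p$ by positive constants, so we may assume that $\mathsf b$ has orthonormal columns. Complete it to an orthogonal matrix $(\mathsf b,\mathsf c)$. For $Q=\kappa\,\mathsf c\mathsf c^T$ with $\kappa>0$, and for any $\Psi\ge0$,
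\begin{equation}\label{eq:conc}
\Big(\frac\kappa\pi\Big)^{\frac{(m-k)d}2}\int E\,\Psi\dd x
=\pi^{-\frac{(m-k)d}2}\int_{(\R^d)^{m-k}}e^{-|z|^2}\int_{(\R^d)^k}\Psi\big(\mathsf by+\kappa^{-1/2}\mathsf cz\big)\dd y\dd z\,.
\end{equation}
Call $J$ a \emph{basis} if $(b_j)_{j\in J}$ is a basis of $\R^k$. Every index lies in some basis. For a basis $J$,
\begin{equation}\label{eq:basis}
\int\prod_{j\in J}|f_j(b_jy)|\dd y=C_J\prod_{j\in J}\|f_j\|_1\,.
\end{equation}

\begin{proof}[Proof of Theorem \ref{tm:infty}]
Take $a=0$, so that $F=1$. For every $Q$,
\begin{equation*}
g(s)=\frac1{(2\pi)^m}\int_{[0,2\pi]^m}\exp\Big(-\sum_{l,j}Q_{lj}\sqrt{s_ls_j}\cos(\theta_l-\theta_j)\Big)\dd\theta>0\,.
\end{equation*}
Indeed, the Laplace transform of the right side is a Gaussian integral over $(\R^2)^m$ written in polar coordinates, and it equals $\det(\Lambda+Q)^{-1}$. Thus $W$ is positive semidefinite by Proposition \ref{prop:kernel}.

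Let $A^1,\dots,A^m$ be bounded and open. Put $\Omega_j=\Sigma_tA^j$, $\Omega=\Omega_1\times\dots\times\Omega_m$ and $P_j=2d\,\psi_{\Omega_j}$. Each $P_j$ is bounded, lies in $H_0^1(\Omega_j)$, and is smooth and positive in $\Omega_j$. Each $H_j=P_j+|x_j|^2$ is harmonic in $\Omega_j$. We have, in integrated form,
\begin{equation}\label{eq:dE}
2d\,\frac{\mathrm d}{\mathrm dt}\int_\Omega E\dd x=-\sum_l\int_\Omega\nabla_{x_l}E\cdot\nabla H_l\dd x\,.
\end{equation}
For a monomial in place of $E$ this follows from \eqref{eq:weak} and the product rule. It passes to $E$ by approximation in $C^1$ on bounded sets.

The left side of \eqref{eq:id} vanishes in $\Omega$, because $\Delta H_j=0$ and $\partial_jF=0$. By \eqref{eq:GF}, $E\,\Xi_l=E\nabla H_l-\sum_j\phi_{lj}\nabla H_j$ with $\phi_{lj}=E\,I_lW_{lj}$. Hence \eqref{eq:id} reads
\begin{equation*}
-\sum_l\nabla_{x_l}E\cdot\nabla H_l=E\sum_{l,j}W_{lj}\nabla H_l\cdot\nabla H_j-\sum_{l,j}\nabla_{x_l}\phi_{lj}\cdot\nabla H_j\qquad\text{in }\Omega\,.
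\end{equation*}
All terms are integrable, since $W$ is entire, the $P_j$ are bounded and $\nabla P_j\in L^2$.

Freeze all variables except $x_l$. Then $\phi_{lj}$ is a smooth function of $(x_l,P_l)$ which vanishes for $P_l=0$, so it belongs to $H_0^1(\Omega_l)$. The field $\nabla H_j$ is square integrable and divergence free in $x_l\in\Omega_l$: it is constant if $j\ne l$, and it is the gradient of a harmonic function if $j=l$. Thus each term of the last sum integrates to zero, and \eqref{eq:dE} becomes
\begin{equation}\label{eq:prod}
2d\,\frac{\mathrm d}{\mathrm dt}\int_\Omega E\dd x=\int_\Omega E\sum_{l,j}W_{lj}\nabla H_l\cdot\nabla H_j\dd x\ge0\,.
\end{equation}

By \eqref{eq:basis}, $\Phi$ is continuous with respect to $L^1$ convergence of indicator functions. Apply \eqref{eq:conc} to $\Psi=\one_\Omega$. The inner integral is $\Phi$ evaluated at translates of the $\one_{\Omega_j}$, and it is uniformly bounded. So the right side converges to $\Phi(\one_{\Omega_1},\dots,\one_{\Omega_m})$ as $\kappa\to\infty$. By \eqref{eq:prod}, this limit is nondecreasing in $t$. Proposition \ref{prop:flow}(ii) extends the conclusion to sets of finite measure. The general case follows from $\Sigma_tf=\int_0^\infty\one_{\Sigma_t\{f>c\}}\dd c$ and Tonelli's theorem.
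\end{proof}

For finite $p$ we use the following standard facts about \eqref{eq:pme}, see \cite{Vaz07}. The equation generates a continuous, mass preserving contraction semigroup on nonnegative functions in $L^1$. If the datum is also continuous, bounded and positive, then the solution is bounded and positive, it is smooth for $t>0$, and
\begin{equation}\label{eq:diss}
\int_0^\infty\!\!\int_{\R^d}u\,|\nabla u^{p-1}|^2\dd x\dd t<\infty\,.
\end{equation}
Define $t(\tau)$ by $t(0)=0$ and $t'(\tau)=\frac{p-1}pe^{2(d(p-1)+2)\tau}$. Then $v(\tau,x)=e^{2d\tau}u(t(\tau),e^{2\tau}x)$ solves
\begin{equation}\label{eq:fp}
\partial_\tau v=\diver\big(v\nabla(v^{p-1}+|x|^2)\big)\,.
\end{equation}
For every nonnegative integrable datum, $v(\tau)$ converges in $L^1$ to the Barenblatt profile of the same mass.

\begin{proof}[Proof of Theorem \ref{tm:finite}]
Let $a=1/(p-1)$ and $Q=\kappa\,\mathsf c\mathsf c^T=\kappa(\Id-\mathsf b\mathsf b^T)$.

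\emph{Step 1: positivity.} Let $\mathsf b_J$ consist of the rows of $\mathsf b$ indexed by $J$. Sylvester's identity and the Cauchy-Binet formula give
\begin{equation}\label{eq:det}
\det(\Lambda+Q)=D\Big(\Big(\frac{\lambda_j}{\lambda_j+\kappa}\Big)_j\Big)\prod_{j}(\lambda_j+\kappa)
=\sum_{J\text{ basis}}(\det\mathsf b_J)^2\prod_{j\in J}\lambda_j\prod_{j\notin J}(\lambda_j+\kappa)\,.
\end{equation}
By admissibility, $D^{-a-1}$ is the Laplace transform of a measure $\nu\ge0$. Hence
\begin{equation*}
\det(\Lambda+Q)^{-a-1}=\int\prod_j(\lambda_j+\kappa)^{-a-1}e^{-s_j}\exp\Big(\frac{\kappa s_j}{\lambda_j+\kappa}\Big)\,\nu(\mathrm ds)\,.
\end{equation*}
Expanding the exponentials gives a series in negative powers of the $\lambda_j+\kappa$ with nonnegative coefficients. It is therefore the Laplace transform of a positive measure. By uniqueness this measure is $g(s)\dd s$. So $g\ge0$, and Proposition \ref{prop:kernel} applies. By \eqref{eq:minors}, the Laplace transform of $F$ equals $\det(\Lambda+Q)^{-a}/\prod_j\lambda_j$ for all $\lambda\in(0,\infty)^m$.

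\emph{Step 2: the kernel $K_p$.} Put $F_\kappa=\kappa^{(m-k)a}F$. By \eqref{eq:det}, $\kappa^{k-m}\det(\Lambda+Q)$ decreases to $D(\lambda)$ as $\kappa\to\infty$. So the Laplace transform of $F_\kappa$ increases to the right side of \eqref{eq:Kp}. Proposition \ref{prop:kernel} gives
\begin{equation}\label{eq:lip}
0\le s_j\partial_jF_\kappa\le aF_\kappa\,.
\end{equation}
Since $F_\kappa$ is nondecreasing in each variable, its Laplace transform is at least $F_\kappa(s)\prod_j(e^{-\lambda_js_j}/\lambda_j)$. Choosing $\lambda_j=1/s_j$, we obtain for every basis $J$
\begin{equation}\label{eq:bound}
0\le F_\kappa(s)\le e^mD(1/s_1,\dots,1/s_m)^{-a}\le C\prod_{j\in J}s_j^a\,,
\end{equation}
with $C$ independent of $\kappa$. Every index lies in a basis. Hence, on bounded sets, the $F_\kappa$ are uniformly small near the boundary of the orthant, where we set them equal to zero. Away from the boundary they are locally equicontinuous by \eqref{eq:lip}.

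By \eqref{eq:bound} and dominated convergence, every locally uniform limit of the $F_\kappa$ satisfies \eqref{eq:Kp}. The Arzel\`a-Ascoli theorem and uniqueness of Laplace transforms show that $F_\kappa\to K_p$ locally uniformly on $[0,\infty)^m$. The limit also satisfies \eqref{eq:bound}, so $\Phi_p$ is finite by \eqref{eq:basis}. By \eqref{eq:Kp}, $K_p$ is homogeneous of degree $ka$, which gives the dilation invariance of $\Phi_p$.

\emph{Step 3: continuity.} Let $u_j^i\to u_j$ in $L^1$ and $\kappa_i\to\infty$. Along a subsequence, the $u_j^i$ converge a.e.\ and have integrable majorants. By \eqref{eq:bound}, \eqref{eq:basis} and dominated convergence,
\begin{equation*}
\int F_{\kappa_i}\big(u_1^i(b_1y)^{p-1},\dots,u_m^i(b_my)^{p-1}\big)\dd y\to\Phi_p(u_1,\dots,u_m)\,.
\end{equation*}
The limit does not depend on the subsequence, so the whole sequence converges. The same argument shows that $\Phi_p$ is continuous in $L^1$. Applying this to translates in \eqref{eq:conc}, we get
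\begin{equation}\label{eq:lim}
\Phi_p(u_1,\dots,u_m)=\lim_{\kappa\to\infty}\Big(\frac\kappa\pi\Big)^{\frac{(m-k)d}2}\int E\,F_\kappa\big(u_1^{p-1}(x_1),\dots,u_m^{p-1}(x_m)\big)\dd x\,.
\end{equation}

\emph{Step 4: monotonicity.} By continuity and $L^1$ contraction, we may assume that the data are continuous, bounded and positive. By dilation invariance, we may work with the solutions $v_j$ of \eqref{eq:fp}. The functions $P_j=v_j^{p-1}$ satisfy
\begin{equation*}
\partial_\tau P_j=\frac1aP_j\Delta H_j+\nabla P_j\cdot\nabla H_j\,.
\end{equation*}
Since $s_j\partial_jF=aG_{jj}$, the left side of \eqref{eq:id} equals $\partial_\tau(EF)$. As $W$ is positive semidefinite,
\begin{equation}\label{eq:super}
\partial_\tau(EF)\ge\sum_l\diver_{x_l}(E\,\Xi_l)\,.
\end{equation}

Fix $0<\tau_1<\tau_2$. On $[\tau_1,\tau_2]$ the $P_j$ are bounded, and $E\le1$. Hence
\begin{equation*}
EF\le C\prod_iv_i(x_i)\,,\qquad |E\,\Xi_l|\le C\Big(\sum_j|\nabla P_j|+|x|\Big)\prod_iv_i(x_i)\,.
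\end{equation*}
Multiply \eqref{eq:super} by $\eta(x/R)$ and integrate, where $0\le\eta\le1$ is smooth, equals $1$ for $|x|\le1$ and vanishes for $|x|\ge2$. On the right side, the terms with $\nabla P_j$ contribute $O(1/R)$, by \eqref{eq:diss} and the Cauchy-Schwarz inequality. The term with $|x|$ contributes at most $C\int_{\tau_1}^{\tau_2}\int_{|x|\ge R}\prod_iv_i\dd x\dd\tau$, which also tends to zero as $R\to\infty$.

Thus $\int EF\dd x$ is nondecreasing for $\tau>0$. By \eqref{eq:lim} so is $\Phi_p$, and by continuity this holds for $\tau\ge0$. Letting $\tau\to\infty$ gives \eqref{eq:sharp}.
\end{proof}

\section{Proofs of the corollaries}\label{sec:cor}

By the semigroup property it is enough to compare time $0$ with time $t$. For the two entropy statements we show that the relevant probability densities satisfy
\begin{equation}\label{eq:major}
\int(h_0-c)_+\le\int(h_t-c)_+\qquad\text{for all }c>0\,.
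\end{equation}
This implies that $\renyi_r$ does not increase. Indeed, $h^r=r(r-1)\int_0^\infty c^{r-2}(h-c)_+\dd c$ for $r>1$. For $r<1$ we have $h^r=r(1-r)\int_0^\infty c^{r-2}\min(h,c)\dd c$ and $\int\min(h,c)=1-\int(h-c)_+$.

\begin{proof}[Proof of Corollary \ref{cor:epi}]
The entropies of the summands are constant by equimeasurability. Let $h_t$ be the density of the sum, and let $A=\{h_0>c\}$. Theorem \ref{tm:infty}, for \eqref{eq:sumdata} with all $\alpha_j=1$ and $f_m=\one_A$, gives
\begin{equation*}
\int(h_0-c)_+=\int_Ah_0-c|A|\le\int_{\Sigma_tA}h_t-c|\Sigma_tA|\le\int(h_t-c)_+\,.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:geo}]
(i) The convolution $\one_A*\one_{A'}$ has all of its mass in $A+A'$. By Theorem \ref{tm:infty}, $\one_{\Sigma_tA}*\one_{\Sigma_tA'}$ has all of its mass in $\Sigma_t(A+A')$. It is positive on $\Sigma_tA+\Sigma_tA'$, so this set has volume at most $|A+A'|$.

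The heat kernel is fixed by $\Sigma_t$. Hence, for $0\le f\in L^2$ and $\varepsilon>0$, the quantity
\begin{equation*}
\mathcal D_\varepsilon(f)=\int f^2\dd x-\int f\,e^{\varepsilon\Delta}f\dd x
\end{equation*}
does not increase under $\Sigma_t$. As $\varepsilon\to0$, $\sqrt{\pi/\varepsilon}\,\mathcal D_\varepsilon(\one_A)$ tends to the perimeter of $A$, finite or not \cite{MPPP07}. This settles the perimeter. By Plancherel's theorem $\mathcal D_\varepsilon(f)/\varepsilon\to\|\nabla f\|_2^2\in[0,\infty]$, so $\|\nabla\Sigma_tf\|_2\le\|\nabla f\|_2$.

Now let $0\le f\in C_c^\infty(A)$. All small translates of $\{f>0\}$ lie in $A$. By Proposition \ref{prop:flow}(i), $\Sigma_t\{f>0\}$ is relatively compact in $\Sigma_tA$. Thus $\Sigma_tf\in H_0^1(\Sigma_tA)$. The remaining claims follow from
\begin{equation*}
\mu(A)=\inf_f\frac{\|\nabla f\|_2^2}{\|f\|_2^2}\,,\qquad T(A)=\sup_f\big(2\|f\|_1-\|\nabla f\|_2^2\big)\,,
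\end{equation*}
where $f$ ranges over the nonzero functions of this kind.

(ii) The family $(A_t)$ may jump in the sense of $\gamma$-convergence. Since it is nested, we can fill in the jumps. We identify quasi-open sets that differ by a set of zero capacity, and use the following facts \cite{BuBu05}. The torsion function $\psi_U$ is monotone in $U$, and $U=\{\psi_U>0\}$. In particular, $T$ is strictly increasing under inclusion. If $(U_i)$ is a monotone sequence of quasi-open subsets of a ball, then $\psi=\lim\psi_{U_i}$ is the torsion function of $U=\{\psi>0\}$. (For a decreasing sequence this holds because $\psi\in H_0^1(U)\subset H_0^1(U_i)$, so the weak equation passes to the limit.)

Consider the quasi-open sets $U$ such that $A\subset U\subset A_t$ for some $t$. Among them choose a maximal chain $\mathcal C$ which contains every $A_t$. We claim that $T(\mathcal C)=[T(A),\infty)$.

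Since $T(A_t)\to\infty$, a monotone sequence in $\mathcal C$ with bounded $T$ lies in some $A_t$. Its limit is comparable with every member of $\mathcal C$, and so belongs to $\mathcal C$. Hence $T(\mathcal C)$ is closed and unbounded. If it had a gap, there would be consecutive members $U\subset U'$, with $U'\setminus U$ of positive capacity. Points have zero capacity when $d\ge2$. So there is an open ball $B$ such that both $(U'\setminus U)\cap B$ and $(U'\setminus U)\setminus B$ have positive capacity. Then $U\cup(U'\cap B)$ lies strictly between $U$ and $U'$, contrary to maximality. This proves the claim.

Parametrize $\mathcal C$ by $T$. This path is $\gamma$-continuous, since $\|\psi_U-\psi_{U'}\|_1=|T(U)-T(U')|$ on a chain. Write $|U|=e^{t(U)}|A|$. The function $t(U)$ is nondecreasing and maps onto $[0,\infty)$, so it is continuous. Moreover, $A_\tau\subset U$ for $\tau<t(U)$ and $U\subset A_\tau$ for $\tau>t(U)$. Hence the sets $\widetilde U=e^{-t(U)/d}U$ form a $\gamma$-continuous path of volume $|A|$ which starts at $A$. By Proposition \ref{prop:flow}(iii), this path stays in a fixed ball and $\gamma$-converges to the centered ball of volume $|A|$, which we add as its endpoint.

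Finally, let $U\subset U'$ be in $\mathcal C$. If $t(U)=t(U')$, then $\mu(\widetilde U)\ge\mu(\widetilde U')$ by inclusion. Otherwise take $t(U)<\tau<\tau'<t(U')$. By inclusion and (i),
\begin{equation*}
e^{2\tau/d}\mu(U)\ge\mu(\Sigma_\tau A)\ge\mu(\Sigma_{\tau'}A)\ge e^{2\tau'/d}\mu(U')\,,
\end{equation*}
and we let $\tau\downarrow t(U)$ and $\tau'\uparrow t(U')$. The same argument applies to $T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stam}]
Take the vectors \eqref{eq:sumdata} and write $Y_t=(S,V)$. Since $p\le3$, formula \eqref{eq:king} holds with $\beta=a$. By \eqref{eq:Kp}, $K_p$ is the distribution function of the measure appearing in \eqref{eq:king}. Substituting $s_j=v_j^{p-1}$ in that measure, we find
\begin{equation}\label{eq:cdf}
\mathbb P(V\le v\mid X_1,\dots,X_k)=\Gamma(a+1)^k\,\frac{K_p\big(u_1^{p-1}(X_1),\dots,u_k^{p-1}(X_k),v^{p-1}\big)}{u_1(X_1)\cdots u_k(X_k)}\,.
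\end{equation}
Consequently, for every integrable $w\ge0$,
\begin{equation}\label{eq:prob}
\mathbb P\big(V\le w(S)\big)=\Gamma(a+1)^k\,\Phi_p(u_1,\dots,u_k,w)\,.
\end{equation}

In the variable $v=s_m^a$, identities \eqref{eq:GF} give $v\,\partial_vF=F-I_mW_{mm}$. Differentiating, $v\,\partial_v^2F=-\partial_v(I_mW_{mm})\le0$. Concavity passes to the limit $K_p$. So the right side of \eqref{eq:cdf} is continuous and concave in $v$, and it vanishes at $v=0$. Since $S$ has a density, it follows that $Y_t$ has a density $h_t(x,v)$ which is nonincreasing in $v>0$.

Up to a null set, $\{h_0>c\}$ is therefore the subgraph of an integrable function $w_0\ge0$. Let $w_t$ be its evolution under \eqref{eq:pme}. The subgraph of $w_t$ has the same volume as that of $w_0$. By \eqref{eq:prob} and Theorem \ref{tm:finite}, its $h_t$-mass is at least the $h_0$-mass of the subgraph of $w_0$. This gives \eqref{eq:major}, as in the proof of Corollary \ref{cor:epi}. The lower bound follows in the same way from \eqref{eq:sharp}.
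\end{proof}

\section{Conclusion}

The nonlinear flows behind the concavity of generalized entropy powers also act monotonically on convolution integrals. One identity, \eqref{eq:id}, accounts for this at every admissible order $p>1$ and at $p=\infty$. At $p=\infty$ no condition is needed, and the Hele-Shaw flow is a continuous symmetrization for all Brascamp-Lieb-Luttinger integrals. We do not know whether admissibility can be dropped in Theorem \ref{tm:finite}, and orders $p<1$ are not treated here. Table \ref{tab} places the results next to the classical ones.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}\hline
 & $p=1$ & $1<p<\infty$ & $p=\infty$\\ \hline
flow & heat & porous medium & Hele-Shaw\\ \hline
limit profile & Gaussian & Barenblatt & ball\\ \hline
entropy of sums & \cite{Sta59,Bla65} & Corollary \ref{cor:stam} ($p\le3$, vector $Y_t$) & Corollary \ref{cor:epi}\\ \hline
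convolution integrals & \cite{CLL04,BCCT08} & Theorem \ref{tm:finite} ($p$ admissible) & Theorem \ref{tm:infty}\\ \hline
\end{tabular}
\vspace{2mm}
\caption{Monotone quantities along entropy flows}
\label{tab}
\end{table}

\begin{thebibliography}{99}

\bibitem{BBH89} Ph.~B\'enilan, L.~Boccardo and M.~A.~Herrero. On the limit of solutions of $u_t=\Delta u^m$ as $m\to\infty$. {\em Rend.~Sem.~Mat.~Univ.~Politec.~Torino}, special issue (1989), 1-13.

\bibitem{BeBe09} J.~Bennett and N.~Bez. Closure properties of solutions to heat inequalities. arXiv:0806.2086.

\bibitem{BCCT08} J.~Bennett, A.~Carbery, M.~Christ and T.~Tao. The Brascamp-Lieb inequalities: finiteness, structure and extremals. {\em Geom.~Funct.~Anal.} 17 (2008), 1343-1415.

\bibitem{Bla65} N.~M.~Blachman. The convolution inequality for entropy powers. {\em IEEE Trans.~Inform.~Theory} 11 (1965), 267-271.

\bibitem{BoCh15} S.~G.~Bobkov and G.~P.~Chistyakov. Entropy power inequality for the R\'enyi entropy. {\em IEEE Trans.~Inform.~Theory} 61 (2015), 708-714.

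\bibitem{BoMa17} S.~G.~Bobkov and A.~Marsiglietti. Variants of the entropy power inequality. {\em IEEE Trans.~Inform.~Theory} 63 (2017), 7747-7752.

\bibitem{BLL74} H.~J.~Brascamp, E.~H.~Lieb and J.~M.~Luttinger. A general rearrangement inequality for multiple integrals. {\em J.~Funct.~Anal.} 17 (1974), 227-237.

\bibitem{Bro95} F.~Brock. Continuous Steiner-symmetrization. {\em Math.~Nachr.} 172 (1995), 25-48.

\bibitem{BuBu05} D.~Bucur and G.~Buttazzo. Variational Methods in Shape Optimization Problems. Birkh\"auser, Boston, 2005.

\bibitem{Buk22} M.~Bukal. The concavity of generalized entropy powers. arXiv:2202.12527.

\bibitem{But22} G.~Buttazzo. On the continuity of the Continuous Steiner Symmetrization. arXiv:2211.04760.

\bibitem{BuPr20} G.~Buttazzo and A.~Pratelli. An application of the continuous Steiner symmetrization to Blaschke-Santal\'o diagrams. arXiv:2011.08760.

\bibitem{CLL04} E.~A.~Carlen, E.~H.~Lieb and M.~Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. {\em J.~Geom.~Anal.} 14 (2004), 487-520.

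\bibitem{Cos85} M.~Costa. A new entropy power inequality. {\em IEEE Trans.~Inform.~Theory} 31 (1985), 751-760.

\bibitem{CoCo84} M.~Costa and T.~M.~Cover. On the similarity of the entropy power inequality and the Brunn-Minkowski inequality. {\em IEEE Trans.~Inform.~Theory} 30 (1984), 837-839.

\bibitem{FrMa14} M.~Fradelizi and A.~Marsiglietti. On the analogue of the concavity of entropy power in the Brunn-Minkowski theory. {\em Adv.~Appl.~Math.} 57 (2014), 1-20.

\bibitem{Fri82} A.~Friedman. Variational Principles and Free-Boundary Problems. Wiley, New York, 1982.

\bibitem{GuSa94} B.~Gustafsson and M.~Sakai. Properties of some balayage operators, with applications to quadrature domains and moving boundary problems. {\em Nonlinear Anal.} 22 (1994), 1221-1245.

\bibitem{ILS24} K.~Ishige, Q.~Liu and P.~Salani. A parabolic PDE-based approach to Borell-Brascamp-Lieb inequality. arXiv:2405.16721.

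\bibitem{Kin63} J.~F.~C.~Kingman. Random walks with spherical symmetry. {\em Acta Math.} 109 (1963), 11-53.

\bibitem{MPPP07} M.~Miranda Jr., D.~Pallara, F.~Paronetto and M.~Preunkert. Short-time heat flow and functions of bounded variation in $\R^N$. {\em Ann.~Fac.~Sci.~Toulouse Math.} 16 (2007), 125-145.

\bibitem{Rog57} C.~A.~Rogers. A single integral inequality. {\em J.~London Math.~Soc.} 32 (1957), 102-108.

\bibitem{Roy14} T.~Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. {\em Far East J.~Theor.~Stat.} 48 (2014), 139-145.

\bibitem{SaTo14} G.~Savar\'e and G.~Toscani. The concavity of R\'enyi entropy power. {\em IEEE Trans.~Inform.~Theory} 60 (2014), 2687-2693.

\bibitem{ScSo14} A.~D.~Scott and A.~D.~Sokal. Complete monotonicity for inverse powers of some combinatorially defined polynomials. {\em Acta Math.} 213 (2014), 323-392.

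\bibitem{Sol11} A.~Yu.~Solynin. Continuous symmetrization via polarization. arXiv:1102.1004.

\bibitem{Sta59} A.~J.~Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. {\em Information and Control} 2 (1959), 101-112.

\bibitem{Sze33} G.~Szeg\H{o}. \"Uber gewisse Potenzreihen mit lauter positiven Koeffizienten. {\em Math.~Z.} 37 (1933), 674-688.

\bibitem{Tos14} G.~Toscani. Heat equation and convolution inequalities. arXiv:1308.6662.

\bibitem{Vaz07} J.~L.~V\'azquez. The Porous Medium Equation: Mathematical Theory. Oxford University Press, Oxford, 2007.

\bibitem{WaMa14} L.~Wang and M.~Madiman. Beyond the entropy power inequality, via rearrangements. {\em IEEE Trans.~Inform.~Theory} 60 (2014), 5116-5137.

\end{thebibliography}
\end{document}
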